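\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{On Implicit Regularization of All First-order Methods\\ for Generalized Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of a signal $x\in\CC^n$ from Gaussian intensity
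measurements $y_r=|a_r^*x|^2$, $r=1,\dots,m$, by least squares. Proofs of fast
convergence rest on implicit regularization: the iterates stay nearly orthogonal
to all sampling vectors. This has been established for one algorithm at a time,
with prescribed stepsizes. We prove it for every algorithm. If
$\log m\le T\le c\sqrt{m/n}$, then with high probability the whole span of $T$
adaptively chosen gradient queries is incoherent with the sampling vectors, and
the Hessian at bounded points of this span is close to its expectation. The
order $\sqrt{m/n}$ is sharp. We then show that nonlinear conjugate gradient with
restarts and any Wolfe line search reaches accuracy $\varepsilon$ from a random
initialization in $O(\log n+\log(1/\varepsilon))$ iterations, using
$n\log^{2+o(1)}n$ measurements. The same holds for LBFGS with cautious updates
and bounded stepsizes from a small random initialization.
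\end{abstract}

\section{Introduction}

Optical and X-ray detectors register the intensity of a wave and lose its phase.
Reconstructing a signal from such data is a basic task in crystallography,
microscopy and astronomy~\cite{Shechtman}, traditionally carried out by
alternating projections~\cite{Fienup}. In the generalized phase retrieval
problem, one seeks $x\in\CC^n$ from
\[
  y_r=|a_r^*x|^2,\qquad r=1,\dots,m,
\]
with known sampling vectors $a_r$. Semidefinite programming solves this problem
for random $a_r$~\cite{PhaseLift}, but it squares the number of unknowns. It is
much cheaper to minimize the nonconvex cost
\begin{equation}\label{eq:f}
  f(z)=\frac1{4m}\sum_{r=1}^m\bigl(|a_r^*z|^2-y_r\bigr)^2 .
\end{equation}
For Gaussian $a_r$, gradient descent from a spectral initialization reaches
accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ iterations~\cite{WF}.
Moreover, $f$ has no spurious local minimizers once $m/n$ exceeds a power of
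$\log n$~\cite{SQW,CHLW}.

Li and Zhou~\cite{LZ} applied nonlinear conjugate gradient (NCG) and
limited-memory BFGS (LBFGS), with a Wolfe line search and a random
initialization, to~\eqref{eq:f}. These were the fastest methods in their
experiments, and they left their convergence as an open problem. Their argument
for gradient descent shows where the difficulty lies. It takes a concentration
bound stated for a vector independent of the $a_r$ and applies it to the
iterates.\footnote{It also assumes that the expected gradient is parallel to the
error \cite[Lemma~III.6]{LZ}, which is false in general by~\eqref{eq:dF} below.
We use no result of~\cite{LZ}.} For $m\ll n^2$ no such bound holds at all
points, since the gradient and Hessian have norm of order $n^2/m$ at
$z=a_1/\norm{a_1}$. One must show that the iterates are \emph{incoherent}, that
is, that $\max_r|a_r^*z|$ is far below $\sqrt n\norm z$.

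Ma, Wang, Chi and Chen~\cite{MWCC} proved this for spectrally initialized
gradient descent in the real model with $m\gtrsim n\log n$, and called it
implicit regularization. Chen, Chi, Fan and Ma~\cite{CCFM} treated a random
initialization and a small constant stepsize. They obtained
$O(\log n+\log(1/\varepsilon))$ iterations for $m\gtrsim n\log^{13}m$. Maunu and
Molina-Fructuoso~\cite{MM} treated fixed momentum with a spectral
initialization. Han~\cite{Han} extended the incoherence of gradient descent to
general single-index models, with a stability factor that can grow exponentially
in time. These proofs compare the trajectory with the one obtained by leaving
out a measurement, so they need the algorithm to be stable. A Wolfe stepsize need
not even be continuous in the data. To our knowledge, no incoherence bound was
known for NCG or LBFGS.

In this paper we show that no property of the algorithm is needed. For
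$m\gtrsim n\log^2m$, every method that evaluates at most $c\sqrt{m/n}$ gradients
is implicitly regularized, whatever it computes between evaluations
(Theorem~\ref{thm:main}). With $C\sqrt{m/n}$ evaluations, a method can reach a
point of maximal coherence (Theorem~\ref{thm:sharp}). We then answer the question
of~\cite{LZ} in the Gaussian model, for NCG and LBFGS with standard safeguards
(Theorems~\ref{thm:ncg} and~\ref{thm:lbfgs}).

Our proof starts from Gaussian conditioning~\cite{Bolthausen,BM}, in the
constructive form of~\cite{Lu,LiWei,Reeves}. Chen, Shen and Xu~\cite{CSX}
recently used it to analyze randomly initialized message passing for phase
retrieval with $m\asymp n$. Conditioning writes the measurements of an iterate
as a Gaussian vector plus a memory term, which is then usually estimated from the
update rule. The new step is to bound the memory term without an update rule. It
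always lies in a space of cubic polynomials evaluated at nearly Gaussian points,
and every vector of that space is flat.

Section~\ref{sec:alg} describes the algorithms, Section~\ref{sec:res} states the
results, and Section~\ref{sec:con} discusses what remains open. All proofs are in
the Appendix.

\section{Line Search and General First-order Methods}\label{sec:alg}

Throughout, the $a_r$ are independent with law $N(0,I/2)+iN(0,I/2)$, and $A$ is
the matrix with rows $a_r^*$. The signal $x\in\KK^n$ is fixed and normalized by
$\norm x=1$, where $\KK=\CC$ or $\RR$. We minimize $f$ over $\KK^n$ and write
$\dist(z,x)=\min\{\norm{z-ux}:u\in\KK,\ |u|=1\}$.

\subsection{Gradient and Hessian}

Derivatives refer to the real inner product $\ip uv=\re(u^*v)$. On $\CC^n$,
\begin{align}
  \nabla f(z)&=m^{-1}A^*\bigl((|Az|^2-y)\circ Az\bigr),\label{eq:grad}\\
  \nabla^2f(z)[v,v]&=\frac1m\sum_{r=1}^m\Bigl\{(|a_r^*z|^2-y_r)|a_r^*v|^2
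  +2\bigl(\re\,\overline{a_r^*z}\,a_r^*v\bigr)^2\Bigr\},\label{eq:hess}
\end{align}
where $\circ$ and $|\cdot|$ act entrywise. On $\RR^n$, take the real part
of~\eqref{eq:grad} and restrict~\eqref{eq:hess} to real $v$.

With each $z$ we associate
\[
  \alpha=x^*z,\qquad w=\Pi z,\qquad \rho=2\norm z^2-1,\qquad\text{where }\Pi=I-xx^*.
\]
The identity $\EE|a_r^*u|^2|a_r^*v|^2=\norm u^2\norm v^2+|u^*v|^2$ gives, for
$F=\EE f$,
\begin{align}
  F(z)&=\tfrac12\bigl((\norm z^2-1)^2+\norm w^2\bigr)
       =\tfrac38+\tfrac18\rho^2-\tfrac12|\alpha|^2,\label{eq:F}\\
  \nabla F(z)&=-(1-\rho)\alpha x+\rho w,\qquad
  \nabla^2F(z)[v,v]=\rho\norm v^2+4\ip zv^2-|x^*v|^2.\label{eq:dF}
\end{align}
In particular, $F$ has a sphere of saddle points $\{\alpha=0,\rho=0\}$ at
height $3/8$.

\subsection{Algorithms}

\begin{definition}\label{def:fom}
A \emph{first-order method with $T$ queries} chooses $v_1,\dots,v_T\in\CC^n$ in
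turn. The answer to $v_j$ consists of $Av_j$ and the vector~\eqref{eq:grad} at
$z=v_j$. Each query is an arbitrary measurable function of $y$, the earlier
answers, and a random seed independent of $A$.
\end{definition}

The vector $Av_j$ determines $f(v_j)$. Along a real line the gradient is a cubic
polynomial, so four queries determine $f$ and $\nabla f$ on the whole line. Thus
any line search costs at most four queries, however many trial points it uses.
The same is true of a Hessian-vector product.

A line search method has the form $z_{k+1}=z_k+t_kd_k$ with $t_k>0$. Put
$g_k=\nabla f(z_k)$, $s_k=z_{k+1}-z_k$ and $\Delta_k=g_{k+1}-g_k$. Fix any
constants $0<c_1<c_2<1$ and $\kappa\ge1$. We allow every stepsize with
\begin{equation}\tag{S}\label{eq:S}
  f(z_{k+1})\le f(z_k)+c_1t_k\ip{g_k}{d_k}\quad\text{and}\quad
  \Bigl(\ip{g_{k+1}}{d_k}\ge c_2\ip{g_k}{d_k}\ \text{ or }\ t_k\ge1/\kappa\Bigr).
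\end{equation}
This includes all Wolfe steps. For a descent direction, \eqref{eq:S} has a
solution in $(0,\kappa]$: either $t_k=\kappa$ works, or there is a smaller Wolfe
step~\cite[Ch.~3]{NW}. A direction is \emph{gradient related} if
\begin{equation}\tag{D}\label{eq:D}
  -\ip{g_k}{d_k}\ge\norm{g_k}^2/\kappa,\qquad \norm{d_k}\le\kappa\norm{g_k}.
\end{equation}
All choices are made from the information in Definition~\ref{def:fom}. If
$g_k=0$, we take $d_k=0$ and $t_k=1$.

\emph{NCG} takes $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$, with any rule giving
$\beta_k\ge0$. It restarts, by setting $\beta_k=0$, when \eqref{eq:D} would fail,
as in~\cite{CR}. Examples are steepest descent, the Fletcher--Reeves rule, and
the Polak--Ribi\`ere and Hestenes--Stiefel rules truncated at zero~\cite{GN}.

\emph{LBFGS} with memory $M$ computes $d_k$ by the two-loop
recursion~\cite[Algorithm~1]{LZ} from the last $M$ stored pairs $(s_j,\Delta_j)$.
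The initial scaling is $\ip{s_j}{\Delta_j}/\norm{\Delta_j}^2$ for the latest
stored pair, and $d_k=-g_k$ while the memory is empty. We use a cautious update
in the manner of~\cite{LF}: a pair is stored exactly when
$\ip{s_j}{\Delta_j}\ge\norm{s_j}^2/\kappa>0$.

\section{Theoretical Results}\label{sec:res}

The letters $c,C$ denote positive constants that may change from line to line.
In Section~\ref{sec:inc} and its proofs they are absolute. In
Section~\ref{sec:conv} and its proofs they may depend on the fixed parameters
$c_1,c_2,\kappa,M,B,\eta,b$.

\subsection{Incoherence of Every First-order Method}\label{sec:inc}

For a sufficiently large absolute constant $C_1$, define
\[
  \delta=C_1\sqrt{\frac nm}\,\log\frac mn,\qquad
  \Omega=\bigl\{z\in\CC^n:\norm z\le2,\ \norm{Az}_\infty\le12\sqrt T\bigr\}.
\]
A standard truncation argument shows that $f$ is well behaved on $\Omega$. Here
and below, $C_0$ is a sufficiently large absolute constant.

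\begin{lem}\label{lem:hess}
Let $T\ge\log m$ and $m\ge C_0nT^2$. With probability at least $1-C/n$, we have
$\max_ry_r\le2\log m$, $\norm{m^{-1}A^*A-I}\le\delta$, and
$\norm{\nabla^2f(z)-\nabla^2F(z)}\le\delta$ for all $z\in\Omega$.
\end{lem}

\begin{theorem}[Implicit Regularization]\label{thm:main}
Let $T\ge\log m$ and $m\ge C_0nT^2$. Take any first-order method with $T$ queries,
and let $V=\spn_\CC\{x,v_1,\dots,v_T\}$. With probability at least $1-C/n$,
\begin{equation}\label{eq:inc}
  \max_{r}|a_r^*z|\le6\sqrt T\,\norm z\qquad\text{for all }z\in V,
\end{equation}
and $\norm{\nabla^2f(z)-\nabla^2F(z)}\le\delta$ for all $z\in V$ with
$\norm z\le2$.
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $m\ge n$ and $C\max\{\sqrt{m/n},\log m\}\le T\le n$. There is a deterministic
first-order method with at most $T$ queries whose last query is, with probability
at least $1-C/n$, a unit vector $v$ with $|a_1^*v|\ge\sqrt n/4$.
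\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item For $Cn\log^2m\le m\le cn^3$, the number of queries needed to reach
coherence $\sqrt n/4$ is therefore of exact order $\sqrt{m/n}$. When $T$ is a
large multiple of $\log m$, the sample threshold for~\eqref{eq:inc} to hold for
every method is of exact order $n\log^2n$. Particular methods can do with
fewer samples~\cite{MWCC}.
\item For $T=O(\log m)$, the bound~\eqref{eq:inc} has the order $\sqrt{\log m}$
that holds for a single vector independent of $A$. Integrating the Hessian bound
gives $\norm{\nabla f(z)-\nabla F(z)}\le\delta\dist(z,x)$ at all iterates of norm
at most $2$. In this sense the iterates may be treated as independent of the
sampling vectors.
\item The queries need not lie in the span of past gradients. Coordinatewise
scaling, thresholding, projections, denoisers and Newton--Krylov steps are all
allowed.
\end{enumerate}
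\end{remark}

\subsection{Global Convergence of Line Search Methods}\label{sec:conv}

Below the height of the saddle points, every gradient related method converges
at a rate independent of the dimension.

\begin{cor}\label{cor:warm}
Fix $B,\eta>0$ and let $m\ge Cn\log^2m$. Suppose that a first-order method
computes $z_0$ with at most $B\log m$ queries. Suppose that it then performs
iterations satisfying \eqref{eq:D} and \eqref{eq:S}, with at most $B$ queries
each. With probability at least $1-C/n$, the condition $f(z_0)\le3/8-\eta$
implies $\dist(z_k,x)\le C(1-c)^k$ for all $k\ge0$.
\end{cor}

From a random initialization, the method must first pass the saddle points. Let
$u_0$ be uniform on the unit sphere of $\KK^n$ and independent of $A$. Let
$\bar y=m^{-1}\sum_ry_r$.

\begin{theorem}[Global Convergence of NCG]\label{thm:ncg}
Let $m\ge Cn\log^2m$. Run NCG from $z_0=\sqrt{\bar y/2}\,u_0$ with any line search
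satisfying~\eqref{eq:S}. With probability at least $1-C\delta\log n-C/n$,
\begin{equation}\label{eq:rate}
  \dist(z_k,x)\le\varepsilon\qquad\text{for all }\varepsilon\in(0,1)\text{ and }
  k\ge C\bigl(\log n+\log(1/\varepsilon)\bigr).
\end{equation}
\end{theorem}

\begin{theorem}[Global Convergence of LBFGS]\label{thm:lbfgs}
There is $b_0$, depending only on $c_1,c_2,\kappa,M$, with the following property.
Fix $b\ge b_0$ and let $m\ge Cn\log^2m$. Run LBFGS from $z_0=n^{-b}u_0$ with any
line search satisfying \eqref{eq:S} and $t_k\le\kappa$. Then \eqref{eq:rate}
holds with probability at least $1-C/n$.
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item The probability in Theorem~\ref{thm:ncg} tends to one when
$m\gg n(\log n\log\log n)^2$. No upper bound is imposed on the stepsizes.
\item If $\KK=\RR$, then $\nabla^2F(\pm x)=I+3xx^T$. Hence, for $\kappa\ge2$, the
cautious rule in Theorem~\ref{thm:lbfgs} accepts every nonzero pair after
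$O(\log n)$ iterations.
\end{enumerate}
\end{remark}

\section{Conclusion and Discussion}\label{sec:con}

In Gaussian phase retrieval with $m\gtrsim n\log^2m$, every first-order method is
implicitly regularized for $c\sqrt{m/n}$ gradient evaluations, and this order
cannot be improved. Classical line search analysis therefore applies with a
Lipschitz constant independent of the dimension. Together with an analysis of
the initial phase, this gives global convergence of NCG and LBFGS in a
logarithmic number of iterations.

Theorem~\ref{thm:main} needs no safeguards, but our convergence proofs do. We do
not know whether the restarts and the cautious rule can be removed. Nor do we
treat LBFGS from a random point of norm comparable to $\norm x$. The proof for NCG
uses that past gradients enter each step with weights of one sign, which need not
hold for LBFGS. Finally, Gaussian conditioning is not available for the coded
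diffraction model of~\cite{LZ}, and the analogue of Theorem~\ref{thm:main} for
that model is left open.

\appendix
\subsection{Lemmas and Proofs}

We may assume that $n$ is large, since otherwise the probability bounds are void.
We use the usual estimates for nets and for norms of Gaussian vectors and
matrices~\cite{Vershynin}, and the following facts.
\begin{itemize}
\item \emph{Bernstein's inequality}~\cite[Theorem~2.10]{BLM}. Let $X_r$ be
independent, with $\EE|X_r|^j\le j!\,\sigma_r^2L^{j-2}$ for $j\ge2$. Then
$|\sum_r(X_r-\EE X_r)|\le C(u\sum_r\sigma_r^2)^{1/2}+CLu$ with probability at
least $1-2e^{-u}$.
\item \emph{Concentration on the sphere}~\cite[Ch.~5]{Vershynin}. An odd
$L$-Lipschitz function $h$ with values in $\CC$ satisfies
$\PP(|h(u_0)|>Lu/\sqrt n)\le4e^{-cu^2}$.
\item \emph{Uniform frequencies}. Consider a class of sets
$\{u:p(\theta,u)\ge0\}$, $\theta\in\RR^d$, where $p$ has degree at most two in
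$\theta$. By Warren's theorem its VC dimension is at most
$Cd$~\cite[Theorem~8.3]{AB}. So, with probability at least $1-2e^{-t}$, the
frequencies of all these sets in $m$ independent samples are within
$C\sqrt{(d+t)/m}$ of their probabilities~\cite{BLM}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:hess}]
The first two claims are standard. Put $\tau=m/n$ and $\mu=12\sqrt T$, so that
$\mu^2\le144\sqrt\tau$. Let $\chi$ be the projection of $\CC$ onto the disc of
radius $\mu$, and set
\[
  \Phi_r(z,v)=\bigl(|\chi(a_r^*z)|^2-|\chi(a_r^*x)|^2\bigr)|a_r^*v|^2
  +2\bigl(\re\,\overline{\chi(a_r^*z)}\,a_r^*v\bigr)^2 .
\]
For $z\in\Omega$, the average of the $\Phi_r$ equals $\nabla^2f(z)[v,v]$. It is a
quadratic form in $v$, so it suffices to consider $v$ in a $1/4$-net of the unit
sphere, of size $e^{Cn}$.

Let $\norm z\le2$. By Cauchy--Schwarz,
$|\EE\Phi_r-\nabla^2F(z)[v,v]|\le Ce^{-\mu^2/8}\le C/m$. Also, for $j\ge2$,
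\[
  \EE|\Phi_r|^j\le C(C\mu^2)^{j-2}\,
  \EE\bigl[(|a_r^*z|^2+|a_r^*x|^2)^2|a_r^*v|^{2j}\bigr]\le Cj!\,(C\mu^2)^{j-2}.
\]
Take a $\tau^{-3}$-net of the ball of radius $2$, of size $e^{Cn\log\tau}$. By
Bernstein's inequality, with probability $1-2e^{-n}$, the average of the $\Phi_r$
is within $C\sqrt{\log\tau/\tau}+C\mu^2\log\tau/\tau\le C\log\tau/\sqrt\tau$ of
its mean at all pairs of net points.

It remains to pass from $z$ to the nearest net point $z'$. We have
$|\Phi_r(z,v)-\Phi_r(z',v)|\le6\mu\min\{|a_r^*(z-z')|,2\mu\}|a_r^*v|^2$. Let
$S(v)=\sum_r|a_r^*v|^2\mathbf 1\{|a_r^*v|^2>\tau\}$. Using $\norm A\le2\sqrt m$,
\[
  \frac1m\sum_r|\Phi_r(z,v)-\Phi_r(z',v)|\le12\mu\tau^{-2}+12\mu^2S(v)/m .
\]
Since $\EE e^{S(v)/2}\le(1+2e^{-\tau/2})^m\le e^{2n}$, we have $S(v)\le Cn$ on the
net with probability $1-e^{-n}$. The last display is then at most $C/\sqrt\tau$.
As $\nabla^2F$ is Lipschitz on the ball, the lemma follows.
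\end{proof}

Let $\mathcal P$ be the space of complex polynomials of degree at most three in
the real and imaginary parts of $\xi\in\CC^{T+1}$. Put
$\norm\varphi_2^2=\EE|\varphi(\xi)|^2$, with $\xi$ standard complex Gaussian. Part
(ii) of the next lemma is a small-ball estimate in the spirit
of~\cite{Mendelson}, made stable under perturbations of the sample.

\begin{alem}\label{lem:poly}
(i) For all $\varphi\in\mathcal P$ and all $\xi$, we have
$|\varphi(\xi)|\le C(\norm\xi+\sqrt T)^3\norm\varphi_2$.

(ii) There are absolute constants $p_*,c_*>0$ with the following property. Let
$G_1,\dots,G_m$ be independent standard Gaussian vectors in $\CC^{T+1}$, with
$m\ge CT^3$. With probability at least $1-Ce^{-cm}$, for every
$\varphi\in\mathcal P$ at least $p_*m$ indices $r$ satisfy
\[
  |\varphi(G_r+e)|\ge\norm\varphi_2/4\qquad\text{for all }\norm e\le c_* .
\]
\end{alem}

\begin{proof}
Assume $\norm\varphi_2=1$, and use the real coordinates
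$u=\sqrt2(\re\xi,\operatorname{Im}\xi)$. The Hermite expansion reads
$\varphi(u)=\sum_{j\le3}S_j\cdot\mathrm{He}_j(u)$. Here the $S_j$ are symmetric
tensors with $\sum_jj!\norm{S_j}_F^2=1$, and
$\mathrm{He}_j(u)=\EE(u+i\gamma)^{\otimes j}$ with $\gamma$ real standard Gaussian.
Since
$\norm{\mathrm{He}_j(u)}_F\le\EE(\norm u+\norm\gamma)^j\le C(\norm u+\sqrt T)^j$,
Cauchy--Schwarz gives (i).

Let $W_\varphi=\sum_{l=1}^3\norm{\nabla^l\varphi}_F^2$. Differentiating the
expansion gives
\[
  \EE\norm{\nabla^l\varphi}_F^2=\sum_{j=l}^3\frac{j!}{(j-l)!}\,j!\norm{S_j}_F^2\le6,
\]
so $\EE W_\varphi\le18$ in every dimension. By
hypercontractivity~\cite[Theorem~5.10]{Janson}, $\EE|\varphi|^4\le3^6$. The
Paley--Zygmund inequality then gives $\PP(|\varphi|^2\ge1/4)\ge4p_*$ for an
absolute $p_*>0$. Markov's inequality gives $\PP(W_\varphi\ge18/p_*)\le p_*$.

At a fixed point, $|\varphi|^2$ and $W_\varphi$ are quadratic in the $O(T^3)$ real
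coefficients of $\varphi$. So, with probability $1-Ce^{-cm}$, the frequencies of
both events are within $p_*$ of their probabilities for all $\varphi$. At least
$p_*m$ sample points therefore have $|\varphi|\ge1/2$ and $W_\varphi\le18/p_*$.
Taylor's formula gives $|\varphi(u+e)-\varphi(u)|\le2W_\varphi(u)^{1/2}\norm e$ for
$\norm e\le1$, and (ii) follows.
\end{proof}

Given a first-order method, put $u_j=(|Av_j|^2-y)\circ Av_j$ for $j\ge1$. Reveal
the products
\[
  Ax,\quad Av_1,\quad A^*u_1,\quad Av_2,\quad A^*u_2,\quad\dots
\]
in this order. At any stage, let $Q=[q_1,q_2,\dots]$ be the Gram--Schmidt basis
of the vectors multiplied by $A$ so far. Let $P=[p_1,p_2,\dots]$ be that of the
vectors multiplied by $A^*$. A vector in the current span adds no column. The
next lemma is a version of the known coupling~\cite{Lu,LiWei,Reeves,CSX}.

\begin{alem}\label{lem:cond}
On an enlarged probability space there are standard complex Gaussian matrices
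$G\in\CC^{m\times(T+1)}$, $H\in\CC^{n\times T}$ and $Z\in\CC^{T\times(T+1)}$ such
that, at every stage,
\begin{equation}\label{eq:cond}
  AQ=G'+P\bigl((H')^*Q-Z'\bigr).
\end{equation}
Primes denote the leading submatrices of the matching sizes.
\end{alem}

\begin{proof}
Take $Z$ independent of $A$ and the seed. Let the past consist of the seed, the
revealed products, and the entries $Z_{ji}$ for which $p_j$ and $q_i$ both exist.
Given the past, $AQ$ and $P^*A$ are known, and $(I-PP^*)A(I-QQ^*)$ is a standard
Gaussian matrix between the two orthogonal complements. This follows by
induction. A new basis vector is determined by the past. Its product reveals one
column or row of that block, in a suitable orthonormal basis, and the rest of the
block is independent of it.

When $q_i$ or $p_j$ is created, define column $i$ of $G$ or column $j$ of $H$ by
\[
  G^{(i)}=(I-PP^*)Aq_i+\sum_{p_j\text{ earlier}}Z_{ji}\,p_j,\qquad
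  H^{(j)}=(I-QQ^*)A^*p_j+\sum_{q_i\text{ earlier}}\overline{Z_{ji}}\,q_i .
\]
Each entry of $Z$ is used at most once, so each new column is standard Gaussian
given the past. At the end, fill any missing columns with fresh Gaussian vectors.
Then $G$ and $H$ are standard Gaussian matrices.

The number $(H^{(j)})^*q_i-Z_{ji}$ is zero if $q_i$ precedes $p_j$, and equals
$p_j^*Aq_i-Z_{ji}$ otherwise. Substituting this in the definition of $G^{(i)}$
gives column $i$ of~\eqref{eq:cond}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The Hessian bound follows from \eqref{eq:inc} and Lemma~\ref{lem:hess}, so we
prove~\eqref{eq:inc}. Put $R=3\sqrt T$. A standard Gaussian vector in $\CC^d$ has
norm above $\sqrt d+\sqrt{2T}$ with probability at most $e^{-2T}\le m^{-2}$. If
$T>n$, this gives $\max_r\norm{a_r}\le R$ with probability $1-1/m$, and we are
done.

Let $T\le n$, so that $m\ge C_0T^3$. A subscript $r$ denotes the $r$th row of a
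matrix. With probability at least $1-C/n$,
\[
  \max_r\norm{G_r}\le R,\qquad \norm H+\norm Z\le C\sqrt n,
\]
and the rows of $G$ satisfy Lemma~\ref{lem:poly}(ii). The rest of the proof is
deterministic. Put $v_0=x$. We show by induction on $j$ that, just after $Av_j$ is
revealed, every row of $AQ$ has norm at most $2R$. For $j=0$, this matrix is the
first column of $G$.

Suppose the claim holds for $j$, and let $X=AQ$ at that stage.
By~\eqref{eq:cond}, $X-G'$ has norm at most $C\sqrt n$ and rank at most $T$, so
$\norm{X-G'}_F^2\le CnT$. Hence $\norm{X_r-G'_r}\le c_*$ for all but
$CnT/c_*^2\le p_*m/2$ rows.

The vectors $x,v_1,\dots,v_j$ lie in the range of $Q$. For $l\le j$, the $r$th
entry of $u_l$ is therefore
\[
  \bigl(|X_rQ^*v_l|^2-|X_rQ^*x|^2\bigr)X_rQ^*v_l .
\]
So every $u\in\spn\{u_1,\dots,u_j\}$ has the form $(\varphi(X_r))_{r\le m}$, for
some $\varphi\in\mathcal P$ that involves only the coordinates present in $X_r$.
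The polynomial depends on the data, but Lemma~\ref{lem:poly} holds for all
polynomials at once. Its two parts and the induction hypothesis give
\[
  \norm u_\infty\le CR^3\norm\varphi_2,\qquad
  \norm u^2\ge\frac{p_*m}{32}\norm\varphi_2^2 .
\]
Thus $\norm u_\infty\le CR^3\norm u/\sqrt m$ on this span.

When $Av_{j+1}$ is revealed, $P$ is an orthonormal basis of exactly this span.
Its rows therefore have norm at most $CR^3/\sqrt m$. Now \eqref{eq:cond} at the
new stage gives
\[
  \norm{(AQ)_r}\le R+CR^3\sqrt{n/m}=R\bigl(1+9CT\sqrt{n/m}\bigr)\le2R,
\]
provided $C_0$ is large. This completes the induction. At the last stage the
range of $Q$ is $V$, and $|a_r^*z|=|(AQ)_rQ^*z|\le2R\norm z$ for $z\in V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Query the first $l=\lfloor T/2\rfloor$ coordinate vectors. From the answers, find
a unit vector $z$ in their span that maximizes $|a_1^*z|$. Put
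$\psi_r=|a_r^*z|^2$, and let $b_r\in\CC^{n-l}$ consist of the remaining
coordinates of $a_r$. Then $\psi_1$ is a sum of $l$ independent standard
exponential variables, $\psi_2,\dots,\psi_m$ are independent standard exponential
variables, and the $b_r$ are independent of $\psi$. With probability $1-C/n$,
\[
  \psi_1\ge\frac T4,\quad \norm{b_1}^2\ge\frac n4,\quad
  \max_{r\ge2}\psi_r\le2\log m,\quad \sum_{r\ge2}\psi_r^2\le3m,\quad
  \Bigl|\frac1m\sum_{r\ge2}\psi_r-1\Bigr|\le2\sqrt{\frac nm}.
\]
Let $W=m^{-1}\sum_r\psi_rb_rb_r^*-I$ and $\sigma=\psi_1\norm{b_1}^2/m\ge nT/(16m)$.
Condition on $\psi$, and apply Bernstein's inequality on a $1/4$-net. With
probability $1-2e^{-n}$,
\[
  \norm{W-m^{-1}\psi_1b_1b_1^*}\le C\Bigl(\sqrt{\frac nm}+\frac{n\log m}m\Bigr)
  \le\frac\sigma{100},
\]
by the assumption on $T$. So the top eigenvalue of $W$ is at least $0.99\sigma$,
the others have modulus at most $0.01\sigma$, and the top unit eigenvector $q$
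satisfies $|b_1^*q|^2\ge0.98\norm{b_1}^2$.

The law of $W$ is unitarily invariant, so the last coordinate of $q$ has modulus
at least $1/n$ with probability $1-1/n$. Start the power method for $W$ at the
last coordinate vector. After $\lceil\log n\rceil+1$ steps it gives a unit vector
$v$ with $|b_1^*v|\ge\norm{b_1}/2\ge\sqrt n/4$. Padded with zeros, this is the
last query.

Each power step costs five queries. Indeed, expanding~\eqref{eq:grad} in $t$ and
$\bar t$ gives, for every $v\in\CC^n$,
\[
  \frac1mA^*(\psi\circ Av)=\frac18\sum_{t\in\{\pm1,\pm i\}}\bar t\,\nabla f(z+tv)
  -\frac12\nabla f(v).
\]
The total number of queries is at most $T/2+C\log n\le T$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:warm}}

The following setting is used in all remaining proofs. We count the iterates
among the queries, and apply Lemma~\ref{lem:hess} and Theorem~\ref{thm:main} with
$T=O(\log m)$ large enough to cover the first $C'\log m$ iterations. The rates and
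iteration counts obtained below do not depend on $C'$. So we can choose $C'$ to
cover them, and afterwards choose the constant in $m\ge Cn\log^2m$. This also makes
$\delta$ smaller than any required constant.

We work on the events of these two results, and replace $\Omega$ by
$\Omega\cap\KK^n$. This set is convex and symmetric, and contains all solutions
$ux$ with $|u|=1$. Put $N=\nabla f-\nabla F$.

\begin{alem}\label{lem:det}
(i) If $f(z)\le1$ and $z\in V$, or if $f(z)\le1/m$, then $z\in\Omega$.

(ii) On $\Omega$, the map $N$ is odd and $\delta$-Lipschitz, $\nabla f$ is
$24$-Lipschitz, $\dist(z,x)^2\le18F(z)$, and $|f-F|\le9\delta F$.

(iii) If $z\in\Omega$ and $|\alpha|\ge a$, where $20\delta\le a\le1$, then
$\norm{\nabla f(z)}^2\ge a^2f(z)/32$.

(iv) If $z_k,z_{k+1}\in\Omega$, and \eqref{eq:D} and \eqref{eq:S} hold, then
$t_k\ge t_*:=(1-c_2)/(24\kappa^3)$ and $f(z_{k+1})\le f(z_k)-c\norm{g_k}^2$.
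\end{alem}

\begin{proof}
(i) By Jensen's inequality,
$f(z)\ge\frac14(m^{-1}\norm{Az}^2-m^{-1}\norm{Ax}^2)^2$. This exceeds $1$ if
$\norm z\ge2$ and $\delta\le0.1$. In the first case, use~\eqref{eq:inc}. In the
second, $|a_r^*z|^2\le y_r+2\le2\log m+2$.

(ii) By~\eqref{eq:dF}, $\norm{\nabla^2F}\le23$ on $\Omega$. With
Lemma~\ref{lem:hess}, this gives both Lipschitz bounds. Next,
$\dist^2=(|\alpha|-1)^2+\norm w^2$ and
$\bigl||\alpha|-1\bigr|\le\bigl|\norm z^2-1\bigr|+\norm w^2$. Since $\norm w\le2$,
we get $\dist^2\le2(\norm z^2-1)^2+9\norm w^2\le18F$. Both $f-F$ and $N$ vanish at
the nearest solution, so $|f-F|\le\delta\dist^2/2$ and $\norm N\le\delta\dist$.

(iii) We have $\norm{\nabla F}^2=4(\norm z^2-1)^2|\alpha|^2+\rho^2\norm w^2$. If
$\rho\ge1/2$, this is at least $a^2F/2$. If $\rho<1/2$, it is at least $a^2/4$, and
$F\le1$. In both cases $\norm{\nabla F}\ge a\sqrt F/2$. Finally,
$\norm N\le\delta\sqrt{18F}\le a\sqrt F/4$ and $f\le2F$.

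(iv) Let $g_k\ne0$. If $t_k<1/\kappa$, then \eqref{eq:S} and \eqref{eq:D} give
$(1-c_2)\norm{g_k}^2/\kappa\le\ip{\Delta_k}{d_k}\le24t_k\kappa^2\norm{g_k}^2$.
So $t_k\ge t_*$ in all cases, and the decrease follows from the first condition
in~\eqref{eq:S}.
\end{proof}

In all three convergence results, $f(z_0)\le1$ and $f(z_k)$ is nonincreasing. By
(i), the first $C'\log m$ iterates lie in $\Omega$.

\begin{proof}[Proof of Corollary~\ref{cor:warm}]
More generally, suppose that $f(z_{k_0})\le3/8-\eta$ for some $k_0=O(\log m)$. By
(ii), a later iterate in $\Omega$ has $F(z_k)\le3/8-\eta/2$. By~\eqref{eq:F}, it
has $|\alpha_k|^2\ge\eta$. So (iii) and (iv) give $f(z_{k+1})\le(1-c)f(z_k)$ as
long as the iterates stay in $\Omega$. After $O(\log m)$ more iterations
$f\le1/m$, and by (i) they then stay in $\Omega$ forever. Therefore
\begin{equation}\label{eq:finish}
  \dist(z_k,x)^2\le36f(z_k)\le36(1-c)^{k-k_0}\qquad\text{for all }k\ge k_0.
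\end{equation}
The corollary is the case $k_0=0$.
\end{proof}

For Theorems~\ref{thm:ncg} and~\ref{thm:lbfgs}, it remains to find
$k_0=O(\log n)$ with $f(z_{k_0})\le3/8-c$.

\subsection{Proof of Theorem~\ref{thm:ncg}}

The initial overlap $\alpha_0$ has order $n^{-1/2}$, which can be far below the
size $\delta$ of $N$. We use the oddness of $N$ to show that its component along
$x$ is smaller still. This replaces the random-sign sequences of~\cite{CCFM}.

Redefine $N$ outside $\Omega$ by composing it with the metric projection onto
$\Omega$. The resulting map on $\KK^n$ is odd, $\delta$-Lipschitz and determined
by $A$. Consider an arbitrary list of numbers
$\vartheta=(t_j,\beta_j,\rho_j)_{j<k}$ with $t_j,\beta_j\ge0$, $\beta_0=0$ and
$|\rho_j|\le1$. Put
\[
  \pi_{ij}=\beta_{j+1}\cdots\beta_i\ \ (\pi_{jj}=1),\qquad
  \omega_{lj}=\sum_{i=j}^{l-1}t_i\pi_{ij},\qquad
  \lambda_j=1-\rho_j,\qquad \nu_j=|\rho_j|+\delta .
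\]
The weights $\omega_{lj}$ are nonnegative and nondecreasing in $l$. For
$0\le l\le k$, define
\begin{gather*}
  \bar w_l=\Pi z_0-\sum_{j<l}\omega_{lj}\bigl(\rho_j\bar w_j+\Pi N(\bar w_j)\bigr),\\
  \Lambda_l=1+\sum_{j<l}\omega_{lj}\nu_j\Lambda_j,\qquad
  \Gamma_l=1+\sum_{j<l}\omega_{lj}\lambda_j\Gamma_j .
\end{gather*}
Thus $\bar w_l$ is a trajectory confined to $x^\perp$, with all scalars frozen.
Let $\Theta_k$ be the set of lists for which $\Lambda_k$, all $t_j$ and all
$\pi_{ij}$ are at most $n^3$. Let $K=O(\log n)$ be the least integer with
$(1+3t_*/4)^K>n^{3/2}$.

\begin{alem}\label{lem:odd}
Given $A$, with probability at least $1-1/n$ over $u_0$,
\[
  |x^*N(\bar w_k)|\le C_2\,\delta\,\Lambda_k\,\frac{\log n}{\sqrt n}
  \qquad\text{for all }k\le K\text{ and }\vartheta\in\Theta_k ,
\]
where $C_2$ depends only on $t_*$.
\end{alem}

\begin{proof}
Fix $\vartheta$. By induction, $\bar w_l$ is an odd $\Lambda_l$-Lipschitz function
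of $z_0$, so $\norm{\bar w_l}\le\Lambda_l$. Concentration on the sphere gives
$|x^*N(\bar w_k)|\le\delta\Lambda_ku/\sqrt n$ except with probability $4e^{-cu^2}$.

Let $\vartheta,\vartheta'\in\Theta_k$ differ by at most $h$ in each coordinate.
Telescoping the products gives $|\pi_{ij}-\pi'_{ij}|\le kn^6h$, so
$|\omega_{lj}-\omega'_{lj}|\le n^Ch$. Both $e_l=\norm{\bar w_l-\bar w_l'}$ and
$e_l=|\Lambda_l-\Lambda_l'|$ then satisfy
\[
  e_l\le n^Ch+\sum_{j<l}\omega_{lj}\nu_je_j .
\]
Hence $e_l\le n^Ch\Lambda_l$, which is at most $1/n$ when $h$ is a suitable
negative power of $n$. The sets $\Theta_k$, $k\le K$, contain $h$-nets of total
size $e^{C\log^2n}$. Take a union bound over these nets, with $u$ a large
multiple of $\log n$, and pass to the nearest net point using $\Lambda_k\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ncg}]
We may assume $\delta K\le1/16$, since otherwise the probability bound is void. We
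have $\PP(|\alpha_0|\le u/\sqrt n)\le Cu$. So, outside an event of probability
$C\delta\log n+C/n$, Lemma~\ref{lem:odd} gives
\begin{equation}\label{eq:seed}
  |\alpha_0|\ge n^{-3/2},\qquad
  |x^*N(\bar w_k)|\le\tfrac1{12}|\alpha_0|\Lambda_k\qquad(k\le K,\ \vartheta\in\Theta_k).
\end{equation}
This bound is uniform in $\vartheta$. We now let $t_j,\beta_j$ be the numbers chosen
by the algorithm, and $\rho_j=2\norm{z_j}^2-1$. Then
$z_k=z_0-\sum_{j<k}\omega_{kj}g_j$, and by~\eqref{eq:dF},
\begin{equation}\label{eq:dyn}
  \alpha_k=\alpha_0+\sum_{j<k}\omega_{kj}\bigl(\lambda_j\alpha_j-x^*N(z_j)\bigr),\qquad
  w_k=w_0-\sum_{j<k}\omega_{kj}\bigl(\rho_jw_j+\Pi N(z_j)\bigr).
\end{equation}

Suppose, for a contradiction, that $|\alpha_j|\le1/10$ for all $j\le K$. Since
$|\rho_0|=|\bar y-1|\le\delta$ and $f$ decreases, $F(z_j)\le3/8+C\delta$.
By~\eqref{eq:F}, $\rho_j^2\le1/25+C\delta$. Hence
\[
  |\rho_j|\le\tfrac14,\qquad \lambda_j\ge\tfrac34,\qquad
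  \lambda_j-\tfrac13\ge\nu_j,\qquad \Lambda_j\le\Gamma_j .
\]
We prove by induction on $k\le K$ that
\begin{equation}\label{eq:ind}
  |\alpha_k-\alpha_0\Gamma_k|\le|\alpha_0|\bigl(\tfrac14(\Gamma_k-\Lambda_k)+4\delta k\Gamma_k\bigr),
  \qquad \norm{w_k-\bar w_k}\le|\alpha_0|\Gamma_k .
\end{equation}
This is clear for $k=0$. Whenever \eqref{eq:ind} holds at $k$, it gives
\[
  \tfrac12|\alpha_0|\Gamma_k\le|\alpha_k|\le\tfrac32|\alpha_0|\Gamma_k,\qquad
  \norm{z_k-\bar w_k}\le\tfrac52|\alpha_0|\Gamma_k,\qquad \Gamma_k\le n^{3/2}.
\]
For $j\le i<k$ we have $t_i\pi_{ij}\le\omega_{kj}\le\frac43\Gamma_k$ and
$t_i\ge t_*$. So the list belongs to $\Theta_k$, and \eqref{eq:seed} yields
\[
  |x^*N(z_k)|\le|\alpha_0|\bigl(\tfrac1{12}\Lambda_k+\tfrac52\delta\Gamma_k\bigr).
\]
Assume \eqref{eq:ind} at all indices up to $k$, and insert these bounds
in~\eqref{eq:dyn}. Since $\frac52\le4\lambda_j$,
\begin{align*}
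  \frac{|\alpha_{k+1}-\alpha_0\Gamma_{k+1}|}{|\alpha_0|}
  &\le\sum_{j\le k}\omega_{k+1,j}\Bigl(\tfrac14\lambda_j\Gamma_j
   -\tfrac14(\lambda_j-\tfrac13)\Lambda_j+4\delta(j+1)\lambda_j\Gamma_j\Bigr)\\
  &\le\tfrac14(\Gamma_{k+1}-\Lambda_{k+1})+4\delta(k+1)\Gamma_{k+1},\\
  \frac{\norm{w_{k+1}-\bar w_{k+1}}}{|\alpha_0|}
  &\le\sum_{j\le k}\omega_{k+1,j}\bigl(\tfrac14+\tfrac52\delta\bigr)\Gamma_j\le\Gamma_{k+1}.
\end{align*}
This proves~\eqref{eq:ind}, and in particular $\Gamma_K\le n^{3/2}$. But the
monotonicity of the weights gives
$\Gamma_{k+1}\ge(1+t_k\lambda_k)\Gamma_k\ge(1+3t_*/4)\Gamma_k$, which contradicts
the choice of $K$.

So $|\alpha_k|>1/10$ for some $k\le K$. By Lemma~\ref{lem:det}(iii) and (iv),
$f(z_{k+1})\le(1-c)(3/8+C\delta)$. For small $\delta$ this is below $3/8$ by a
constant, and \eqref{eq:finish} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lbfgs}}

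Step 2 below uses the known fact that gradient steps from a small initialization
imitate the power method~\cite{SS}.

\begin{proof}
\emph{Step 1: the directions are gradient related.} In real coordinates,
$d_k=-D_kg_k$. The matrix $D_k\succ0$ arises from $\gamma I$, where $\gamma$ is the
initial scaling, by at most $M$ updates
\[
  D_+=\Bigl(I-\frac{s\Delta^T}{\ip s\Delta}\Bigr)D\Bigl(I-\frac{\Delta s^T}{\ip s\Delta}\Bigr)
  +\frac{ss^T}{\ip s\Delta},\qquad\text{for which}\qquad
  D_+^{-1}\preceq D^{-1}+\frac{\Delta\Delta^T}{\ip s\Delta};
\]
see~\cite[Ch.~6--7]{NW}. While the iterates lie in $\Omega$, stored pairs satisfy
$\ip s\Delta\ge\norm s^2/\kappa$ and $\norm\Delta\le24\norm s$. Hence
\[
  (576\kappa)^{-1}\le\gamma\le\kappa,\qquad
  \norm{D_+}\le(1+24\kappa)^2\norm D+\kappa,\qquad
  \norm{D_+^{-1}}\le\norm{D^{-1}}+576\kappa .
\]
So \eqref{eq:D} holds with a larger constant in place of $\kappa$. Therefore
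Lemma~\ref{lem:det}(iv) and \eqref{eq:finish} apply, and $c\le t_k\le\kappa$.

\emph{Step 2: alignment near the origin.} Let $k_1$ be the first index with
$\norm{z_k}>2/5$. If $z\in\Omega$ and $\norm z\le2/5$, then
$\nabla^2f(z)\preceq(6\norm z^2-1+\delta)I\prec0$. So for $k<k_1$ the memory is
empty, $d_k=-g_k$, and
\begin{equation}\label{eq:small}
  z_{k+1}=(1+t_k|\rho_k|)z_k+t_k\alpha_kx-t_kN(z_k),\qquad
  \tfrac23\le|\rho_k|\le1,\qquad \norm{N(z_k)}\le\delta\norm{z_k}.
\end{equation}
Thus $1+c\le\norm{z_{k+1}}/\norm{z_k}\le1+3\kappa$, and $k_1=O(\log n)$.

The Hermitian matrix $Y=-\nabla^2f(0)$ satisfies $\norm{Y-I-xx^*}\le\delta$. Its top
eigenvalue is at least $2-\delta$, the others lie in $[1-\delta,1+\delta]$, and its
top unit eigenvector $\hat x$ has $\dist(\hat x,x)\le C\delta$. The map
$\nabla f(z)+Yz$ is homogeneous of degree three, and $z_k/\norm{z_k}\in\Omega$
by~\eqref{eq:inc}. Therefore
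\[
  \norm{z_{k+1}-(I+t_kY)z_k}\le C\norm{z_k}^3\qquad(k<k_1).
\]
Let $\theta_k=\norm{z_k-\hat x\hat x^*z_k}/|\hat x^*z_k|$. With probability
$1-C/n$ we have $\theta_0\le n^2$. While $\theta_k\le n^2$ and
$\norm{z_k}\le n^{-2}$, the error above is at most $Cn^{-2}|\hat x^*z_k|$, so
\[
  \theta_{k+1}\le(1-c)\theta_k+Cn^{-2}.
\]
These constants do not depend on $b$. Choose $J=O(\log n)$ with
$(1-c)^Jn^2\le1/8$. Then choose $b_0$ with $n^{-b_0}(1+3\kappa)^J\le n^{-2}$. It
follows that $\theta_J\le1/4$, and hence $\norm{w_J}\le|\alpha_J|$.

For $J\le k<k_1$, equation \eqref{eq:small} shows inductively that
$\phi_k=\norm{w_k}/|\alpha_k|$ stays at most $1$ and satisfies
\[
  \phi_{k+1}\le\frac{(1+t_k|\rho_k|)\phi_k+2t_k\delta}{1+t_k|\rho_k|+t_k(1-2\delta)}
  \le(1-c)\phi_k+C\delta .
\]
Since $\norm{z_J}\le n^{-2}$, we have $k_1-1-J\ge c\log n$. So
$\norm{w_{k_1-1}}$ and $\norm{w_{k_1}}$ are at most $C(n^{-c}+\delta)$.

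\emph{Step 3: passing the saddle height.} As $c\le\norm{z_{k_1-1}}\le2/5$,
formula~\eqref{eq:F} gives $f(z_{k_1-1})\le1/2-c$. Since $F(z)\ge1/2-\norm z^2$,
there is a constant $a>0$ with $\norm{z_k}\ge2a$ for all iterates in $\Omega$ with
$k\ge k_1-1$.

Consider the consecutive indices $k\ge k_1-1$ for which $f(z_k)>1/3$ and
$\norm{w_k}\le a$. At these indices $|\alpha_k|\ge a$. By Lemma~\ref{lem:det},
$\norm{g_k}\ge c$, $\norm{s_k}\ge c$ and $f(z_{k+1})\le f(z_k)-c$. So there are at
most $J'=O(1)$ of them.

At such an index, the two-loop recursion writes $d_k$ as $-\gamma g_k$ plus a
combination of the stored $s_j$ and $\Delta_j$. By the bounds on stored pairs in
Step 1, the coefficients are at most $C\norm{g_k}/\norm{s_j}$ in modulus. Every
stored pair has $j\ge k_1-1$, so this is $O(1)$. Also
$\norm{\Pi g_j}\le7\norm{w_j}+2\delta$ by~\eqref{eq:dF}. Hence
\[
  \norm{w_{k+1}}\le C\Bigl(\delta+\max_{k_1-1\le j\le k}\norm{w_j}\Bigr).
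\]
Over $J'$ steps this keeps $\norm{w_k}\le C(n^{-c}+\delta)<a$. The run of indices
must therefore end with $f(z_{k_0})\le1/3$, where $k_0\le k_1+J'=O(\log n)$. Now
\eqref{eq:finish} completes the proof.
\end{proof}

\end{document}
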